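# A SHORT PROOF OF THE VALIDITY OF A CONVEX APPROXIMATION FOR INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking error of a buy-and-hold portfolio is a nonconvex function of the holdings. Li, Yang, Zhu and Li proposed a convex approximation to it. They showed that each of the two errors tends to zero when the other does, provided that the time window is fixed, returns and values are suitably bounded, and the terminal value of the portfolio is approximated accurately. We derive both directions from one backward recurrence, with no case distinctions and for all $\ell_\alpha$ error measurements at once. The error bound we obtain contains the length of the window as a factor. This factor appears in the original proof but not in the original statement, and an example shows that it is needed.

## 1. Introduction.

A passive fund tries to follow a market index. Holding every constituent is expensive, so the manager usually holds a few assets and chooses them to minimize a tracking error over past data. If the numbers of units held stay fixed, the portfolio return has the portfolio value in its denominator, and the tracking error is in general not convex.

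There are several ways to deal with this difficulty. [1] applied an evolutionary heuristic directly to a nonconvex model. [2] gave mixed-integer linear formulations based on regression. [4] and [7] compared the value of the portfolio with a rescaled index, instead of comparing returns. We refer to [3] and [6] for surveys.

Li, Yang, Zhu and Li [5] kept the returns and replaced the troublesome denominator by a rescaled index. Their main theoretical result justifies this replacement and has two parts. The first ([5, Proposition 1 and Corollary 1]) bounds the true error in terms of the approximate one and is proved by a telescoping sum. The second ([5, Proposition 2]) is a converse in the limit and has a separate, longer proof. That proof expands a product of return ratios and splits into four cases, using the arithmetic–geometric mean inequality, Taylor expansions and the Cauchy inequality. We know of no other proof of the result in the literature.

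In this work, we observe that the two errors drive the same backward recurrence for the relative gap between the portfolio and the rescaled index. Summing the recurrence gives the first part. This sum and the relation (3) below are taken from [5], and our only saving there is to treat all error measurements together. The main simplification is that ordinary back substitution in the same recurrence gives the second part. The product, its estimates and all four cases disappear.

One correction is necessary. The bounds in the statement of [5, Proposition 1] contain $\epsilon_1+\epsilon_2$, while its proof arrives at $T\epsilon_1+\epsilon_2$, where $T$ is the length of the window. We prove the bounds with $T\epsilon_1+\epsilon_2$. We also show that the bounds as stated are false in general, and that they become true if the factor $T$ is absorbed into their constant.

Section 2 fixes the notation, and Section 3 contains the proofs. Section 4 gives the example concerning the factor $T$, and Section 5 concludes.

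## 2. Problem formulation.

### 2.1. Preliminary.

An index $I(t)>0$ and asset prices $S_1(t),\dots,S_N(t)$ are observed at times $t=0,1,\dots,T$. A portfolio with $c_i$ units of asset $i$ has value $v(t)=\sum_i c_iS_i(t)$, which is assumed positive throughout. The returns of the index and of the portfolio are

$$
r_I(t)=\frac{I(t+1)-I(t)}{I(t)},\qquad r_P(t)=\frac{v(t+1)-v(t)}{v(t)},\qquad 0\le t<T.
$$

### 2.2. Practical constraints.

At time $T$ the manager invests a capital $W>0$ and may spend at most $\gamma W$ on transaction costs, where $0\le\gamma<1$. Hence a feasible portfolio satisfies $v(T)\ge(1-\gamma)W$. The model in [5] also restricts the positions and the number of assets. Our proofs use none of these constraints.

### 2.3. Objective function and approximation.

Following [5], define

$$
\bar v(t)=(1-\gamma)W\,\frac{I(t)}{I(T)},\qquad \bar r_P(t)=\frac{v(t+1)-v(t)}{\bar v(t)}. \tag{1}
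$$

These are formulas (8) and (12) of [5]. The path $\bar v$ has returns $r_I$ and does not depend on the holdings, so $\bar r_P$ is linear in the holdings. The true and the approximate deviations from the index are

$$
e_t=r_P(t)-r_I(t),\qquad \bar e_t=\bar r_P(t)-r_I(t).
$$

For $1\le\alpha<\infty$ we measure them in the norm

$$
\|x\|_\alpha=\Big(\frac1T\sum_{t=0}^{T-1}|x_t|^\alpha\Big)^{1/\alpha},
$$

which satisfies $\|x\|_1\le\|x\|_\alpha\le\max_t|x_t|$. Thus $\|e\|_1$ is the mean absolute error and $\|e\|_2^2$ is the mean square error.

## 3. Validity of the approximation.

Everything follows from two relations for the relative gap

$$
g_t=\frac{v(t)}{\bar v(t)}-1,\qquad 0\le t\le T.
$$

Substituting $v=\bar v(1+g)$ in (1) gives $\bar r_P(t)=(1+r_I(t))(1+g_{t+1})-(1+g_t)$, that is,

$$
g_t=(1+r_I(t))\,g_{t+1}-\bar e_t. \tag{2}
$$

Also $\bar r_P(t)=r_P(t)(1+g_t)$, that is,

$$
\bar e_t-e_t=r_P(t)\,g_t. \tag{3}
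$$

**Proposition 1.** *Let $1\le\alpha<\infty$. Suppose that*

$$
\|\bar e\|_\alpha\le\epsilon_1,\qquad \frac{v(T)}{\bar v(T)}=1+\epsilon_2,\qquad \max_t|r_P(t)|\le A,\qquad \frac{\max_t\bar v(t)}{\min_t\bar v(t)}\le C(T).
$$

*Then*

$$
\|e\|_\alpha\le\epsilon_1+C(T)A\,(T\epsilon_1+|\epsilon_2|). \tag{4}
$$

*Proof.* Multiplied by $\bar v(t)$, relation (2) reads $\bar v(t)g_t=\bar v(t+1)g_{t+1}-\bar v(t)\bar e_t$. Since $g_T=\epsilon_2$, summation gives

$$
|g_t|=\Big|\frac{\bar v(T)}{\bar v(t)}\,\epsilon_2-\sum_{j=t}^{T-1}\frac{\bar v(j)}{\bar v(t)}\,\bar e_j\Big|\le C(T)\,(|\epsilon_2|+T\epsilon_1).
$$

By (3), $\|e\|_\alpha\le\|\bar e\|_\alpha+A\max_t|g_t|$, and (4) follows. $\square$

No smallness of $\epsilon_1$ is required, and $\epsilon_2\ge0$ for feasible portfolios. The case $\alpha=1$ of (4) is the mean absolute error bound derived in [5]. The case $\alpha=2$, together with $(a+b)^2\le2(a^2+b^2)$, gives the mean square error bound

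$$
\|e\|_2^2\le2\big(C(T)^2A^2(T\epsilon_1+\epsilon_2)^2+\epsilon_1^2\big)\qquad(\epsilon_2\ge 0).
$$

In the next two statements, as in [5], limits are taken along a sequence of portfolios with $T$ fixed. The index, $W$ and $\gamma$ may vary along the sequence, but the constants $A$, $C(T)$, $A_1$ and $A_2$ may not. For fixed $T$, convergence to zero in any of the norms $\|\cdot\|_\alpha$ is the same as convergence of each coordinate. The first statement is immediate from (4).

**Corollary 1.** *Let $T$ be fixed. Suppose that $\|\bar e\|_\alpha\to0$ for some $\alpha$, that $v(T)/\bar v(T)\to1$, and that $\max_t|r_P(t)|\le A$ and $\max_t\bar v(t)/\min_t\bar v(t)\le C(T)$. Then $\|e\|_\alpha\to0$ for every $\alpha\in[1,\infty)$.*

The converse comes from the same two relations.

**Proposition 2.** *Let $T$ be fixed. Suppose that $\|e\|_\alpha\to0$ for some $\alpha$, that $v(T)/\bar v(T)\to1$, and that $-1<A_1\le r_P(t)\le A_2$ for all $t$. Then $\|\bar e\|_\alpha\to0$ for every $\alpha\in[1,\infty)$.*

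*Proof.* Eliminating $\bar e_t$ between (2) and (3) gives

$$
(1+r_P(t))\,g_t=(1+r_I(t))\,g_{t+1}-e_t. \tag{5}
$$

Here $e_t\to0$, the return $r_I(t)=r_P(t)-e_t$ is bounded, and $1+r_P(t)\ge1+A_1>0$. So $g_{t+1}\to0$ implies $g_t\to0$. Since $g_T\to0$, every $g_t$ tends to zero, and by (3) so does every $\bar e_t$. $\square$

This completes the proof of both parts of the result. The converse in [5] is stated without a rate, but one can be read off from (5).

**Remark.** Let $A$, $C(T)$ and $\epsilon_2$ be as in Proposition 1, and put $D=\max_{t\le j}v(t)/v(j)$. Multiplying (5) by $\bar v(t)/v(t+1)$ makes it telescope, and we get

$$
g_t=\frac{v(t)}{v(T)}\frac{\bar v(T)}{\bar v(t)}\,\epsilon_2-\sum_{j=t}^{T-1}\frac{v(t)}{v(j+1)}\frac{\bar v(j)}{\bar v(t)}\,e_j .
$$

Hence (3) yields $\|\bar e\|_\alpha\le\|e\|_\alpha+D\,C(T)A\,(T\|e\|_\alpha+|\epsilon_2|)$.

## 4. An example with an artificial index.

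The statement of [5, Proposition 1] displays the bounds

$$
\|e\|_1\le\epsilon_1+C(T)A(\epsilon_1+\epsilon_2),\qquad \|e\|_2^2\le2\big(C(T)^2A^2(\epsilon_1+\epsilon_2)^2+\epsilon_1^2\big). \tag{6}
$$

Let $\kappa=\max_t\bar v(t)/\min_t\bar v(t)$ and $\epsilon_2\ge0$. If $C(T)\ge T\kappa$, then (6) follows from Proposition 1 applied with the constant $\kappa$, because $\kappa(T\epsilon_1+\epsilon_2)\le T\kappa(\epsilon_1+\epsilon_2)$. Under the stated assumption $C(T)\ge\kappa$ alone, both bounds can fail for arbitrarily small $\epsilon_1$, as we now show.

Let $T\ge6$ be even and let $0<\epsilon\le1/(15T)$. Set $I(t)=1$ for even $t$ and $I(t)=2$ for odd $t$. Take $W=1$, $\gamma=0$ and no transaction costs, so that $\bar v=I$. The portfolio consists of one unit of an asset with price

$$
v(t)=I(t)+\epsilon\sum_{j=t}^{T-1}I(j).
$$

Then $v(T)=1$ and $\bar e_t=-\epsilon$ for every $t$. Since $g_t\ge0$, we have $|r_P(t)|\le|\bar r_P(t)|=|r_I(t)-\epsilon|\le1$. So the hypotheses hold for every $\alpha$ with

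$$
\epsilon_1=\|\bar e\|_\alpha=\epsilon,\qquad \epsilon_2=0,\qquad A=1,\qquad C(T)=2,
$$

and (6) would give $\|e\|_1\le3\epsilon$ and $\|e\|_2^2\le10\epsilon^2$.

For even $t<T$ we have $r_I(t)=1$ and $g_t=\frac32(T-t)\epsilon\le\frac1{10}$. Therefore

$$
|e_t|=1-\frac{1-\epsilon}{1+g_t}=\frac{\epsilon+g_t}{1+g_t}\ge\frac{10}{11}\Big(1+\frac32(T-t)\Big)\epsilon .
$$

Summing over these $t$ and dividing by $T$, we obtain

$$
\|e\|_2\ge\|e\|_1\ge\frac{10}{11}\Big(\frac54+\frac{3T}{8}\Big)\epsilon\ge\frac{35}{11}\,\epsilon .
$$

As $35/11>\sqrt{10}>3$, both bounds in (6) are violated. For this example (4) reads $\|e\|_\alpha\le(1+2T)\epsilon$, so its linear dependence on $T$ is of the right order.

## 5. Conclusions.

The true and the approximate tracking errors are linked by the relations (2) and (3). For positive values and under the bounds stated in Section 3, summing (2) gives the approximation error bound for every $\ell_\alpha$ measurement. Back substitution gives the converse on a fixed window. The factor $T$ in the error bound may be absorbed into the constant, but it cannot be dropped.
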